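# An expert can complete a positive bounded-degree Bayesian network in logarithmically many rounds, without faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract** In interactive pattern discovery, a Bayesian network records what a user knows, an algorithm reports what it fails to explain, and the user adds causal edges. We bound the work this process requires. We assume that the records are independent draws from a fully observed discrete network on $m$ attributes, with boundedly many parents and children per attribute and table entries bounded away from zero. The user's graph is correct but lacks $s$ edges, and the user recognizes a direct edge when shown its two endpoints. If each missing edge has strength at least $\beta$, a polynomial-time algorithm recovers the causal graph exactly, with high probability, from $O(\beta^{-2}\log m)$ records and $O(s)$ questions asked in $\lceil\log_2(s/\beta)\rceil$ rounds. No form of faithfulness is assumed. Without a bound on strengths, polynomially many records and $O(\log(s/\varepsilon))$ rounds give a network that is $\varepsilon$-accurate under every intervention. A single round, in contrast, can require $\Omega(m^2/\log^2 m)$ questions. The main step is a structural theorem: in every network with bounded in-degree and table entries bounded away from zero, all but an $O(L^{-c})$ share of the total edge strength lies on edges whose endpoints are within distance $L$ in the Markov network. The constants depend only on the degree and positivity bounds, and are very large.

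## 1 Introduction

A discovered pattern is useful when it changes what its reader knows. Jaroszewicz, Scheffer and Simovici (2009) built a discovery process on this principle. The user's knowledge is a Bayesian network, and an attribute set is interesting when the network mispredicts its distribution. The user inspects such sets, supplies the causal edges that explain them, and runs the algorithm again.

Their theorems concern one step of this process. For the process as a whole, they report from experience that omitted edges come to light within a few iterations. We ask whether this can be guaranteed. How many patterns must the user inspect, and in how many iterations, before the network is the true one?

The obstacle is that a missing edge need not show up where it is missing. Its effect can be larger at a descendant than at its endpoints, and other edges can cancel it exactly. Such cancellations are usually excluded by the *faithfulness* assumption, or by one of its weaker forms. If they are allowed, they can be nested, so that an edge is hidden by edges that are themselves hidden.

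We prove that deep nesting can affect only a small part of a network. Consider the Markov network, which joins two attributes when they are dependent given all the others. It may omit a constant fraction of the causal edges. Nevertheless, if in-degrees are bounded and table entries are bounded away from zero, most of the causal strength lies between attributes that are *close* in this graph (Theorem 1). The same holds for the edges still missing from any partial model, and most of their strength lies near attributes that the model mispredicts (Theorem 2).

When out-degrees are bounded as well, this gives a discovery process that converges geometrically (Theorem 3). The number of questions is proportional to the number of missing edges, whatever the size of the network. If the user overlooks some edges, the resulting loss is at most $4/3$ times their total strength. We also show that iteration is necessary, since one round can require almost quadratically many questions (Theorem 4).

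Throughout, there are no hidden variables and no selection bias. Our algorithm uses a conditional variant of the original interestingness measure, for a reason given in Sect. 4.

Section 2 reviews earlier research and Sect. 3 fixes notation. Section 4 describes the interaction with the user. Section 5 locates missing edges when probabilities are known exactly, and Sect. 6 gives the algorithm for sampled data. Section 7 contains examples and lower bounds, and Sect. 8 concludes. The upper bounds are proved in the appendices.

## 2 Previous work

### 2.1 Mining patterns against background knowledge

Jaroszewicz et al. (2009), extending Jaroszewicz and Simovici (2004) and Jaroszewicz and Scheffer (2005), give an exact and a sampling algorithm for finding interesting attribute sets. Mampaey et al. (2012) run a similar loop with a maximum entropy model, to which each reported itemset is added as a constraint. In that setting every reported discrepancy can be absorbed. In ours, a report leads to progress only if it contains a true causal edge.

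### 2.2 Learning Bayesian networks from data

Under faithfulness, a distribution determines the skeleton of its causal graph (Verma and Pearl 1990; Spirtes et al. 2000). Finite samples require a quantitative form of faithfulness, which fails for a large share of parameter values (Uhler et al. 2013). Weaker assumptions have been proposed by Raskutti and Uhler (2018), Marx et al. (2021) and Lee et al. (2026).

The work closest to Theorem 1 uses the Markov network as a *super-structure*, that is, a sparse graph containing all causal edges (Perrier et al. 2008). Loh and Bühlmann (2014) justify this for linear models under a non-cancellation assumption. Ng et al. (2021) prove that, for linear Gaussian models, the Markov network is a super-structure exactly when their single shielded-collider faithfulness condition holds. These results do not locate the edges that are lost when the condition fails. We know of no earlier bound on their distance in the Markov network that permits arbitrary cancellation.

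The Markov network itself can be learned without faithfulness. We use the neighborhood search of Bresler et al. (2013). Faster methods are due to Klivans and Meka (2017) and Hamilton et al. (2017).

### 2.3 Learning with experts and experiments

Ankan and Textor (2025) refine a graph iteratively, combining independence tests with an expert's judgments about ancestry. Bonilla et al. (2026) choose questions by expected information gain, and Uehara (2026) counts expert interactions in a protocol for orienting edges. Other methods obtain the additional information from experiments (Bello and Honorio 2018; Choo et al. 2023; Mazaheri et al. 2026).

A natural baseline for our problem is to remove sinks recursively, in the spirit of Mokhtarian et al. (2021), and to ask about the Markov network of the remaining attributes. With exact tests, bounded in-degree and a complete expert, this takes $O(m)$ questions. Its evident bound on the number of rounds is the depth of the graph, which can be linear in $m$. We know of no earlier guarantee of linearly many pairwise questions in logarithmically many rounds without a faithfulness condition.

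## 3 Definitions and notation

Let $Z$ be a set of $m\ge2$ attributes with finite domains. A record $x$ assigns a value to each attribute, and $x_I$ is its restriction to $I\subseteq Z$. The true network consists of a directed acyclic graph $G^*$ and tables $p_v$. It defines the distribution

$$P(x)=\prod_{v\in Z}p_v(x_v\mid x_{\mathrm{par}(v)}).$$

The *family* of $v$ is $F_v=\{v\}\cup\mathrm{par}(v)$. The *moral graph* of a directed graph joins any two attributes in a common family. A network has *degree at most $d$* if every attribute has at most $d$ parents and at most $d$ children.

A network is *$\alpha$-positive*, where $0<\alpha\le1/2$, if all table entries are at least $\alpha$. Its domains then have at most $1/\alpha$ values. Bounding the factors of the attributes in $I$ by $\alpha$ and summing out the others gives

$$P(x_I)\ge\alpha^{|I|}.\tag{1}$$

**Definition 1** The *strength* of an edge $u\to v$ is

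$$w(u,v)=\max\,|p_v(a\mid y)-p_v(a\mid y')|,$$

where $a$ is a value of $v$, and $y,y'$ are parent configurations that differ only at $u$.

Strength is a property of a single table, so a lower bound on it does not prevent cancellation between tables. Edges of strength zero are allowed. Changing several parents changes a table entry by at most the sum of their strengths. In an $\alpha$-positive network, it changes the logarithm of the entry by at most $1/\alpha$ times that sum.

Fix a reference value, written $0$, in each domain. For a function $\varphi$ of records, let $\|\varphi\|=\max_x|\varphi(x)|$ and

$$\partial_v\varphi(x)=\varphi(x)-\varphi(x\text{ with }x_v\text{ set to }0).$$

Thus $\partial_v\log P$ is the log-odds of $v$ given all other attributes. The *coupling* of two distinct attributes is

$$\kappa(u,v)=\|\partial_u\partial_v\log P\|.$$

It vanishes exactly when $u$ and $v$ are independent given the rest. The pairs with positive coupling form the *Markov network* of $P$, which is a subgraph of the moral graph of $G^*$.

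Distances between different components of a graph, and distances to the empty set, are infinite. Unless stated otherwise, constants depend only on $d$ and $\alpha$.

## 4 Framework for interactive completion of a network

The user starts with a subgraph $G_0\subseteq G^*$, possibly empty. In each *round*, the algorithm shows a collection of attribute pairs, and each pair counts as one *question*. For each pair the user reports either a directed edge or nothing. Reported edges belong to $G^*$ and are added to the model.

The user may fail to recognize some edges. We write $U$ for their total strength, and call the user *complete* if there are none.

For $G\subseteq G^*$, let $W(G)$ be the total strength of the missing edges. The model defined by $G$ is

$$P^G(x)=\prod_v q_v(x_v\mid x_{\mathrm{par}_G(v)}),\qquad q_v(x_v\mid x_{\mathrm{par}_G(v)})=P(x_v\mid x_{\mathrm{par}_G(v)}).$$

These are the tables that counting would give on unlimited data. In the same limit, the interestingness measure of Jaroszewicz et al. (2009) is

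$$\mathcal I(I)=\max_{x_I}|P(x_I)-P^G(x_I)|.$$

This measure detects that a model is wrong, but its highest values need not point to the error. Let $u$ be a fair bit, let $v$ copy $u$, and let $z$ be their exclusive or, with each of these two steps failing with probability $0.01$. Let all other attributes be isolated bits that equal $0$ with probability $0.99$. Suppose that only $u\to v$ is missing.

Every set containing both $u$ and $v$ has interestingness at most $0.245$. The set $\{z\}$ has interestingness $0.4802$, and it stays above $0.29$ when any fifty isolated attributes are added. None of these higher-ranked sets contains the missing edge. We therefore condition on the other attributes.

**Definition 2** The *conditional interestingness* of an attribute $v$ is

$$\mathcal J_G(v)=\|\partial_v\log P-\partial_v\log P^G\|.$$

It is zero unless $v$ belongs to the family of an attribute with a missing parent. In the example it is positive only at $u$ and $v$.

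## 5 Locating missing edges from exact probabilities

The results of this section place no bound on out-degrees.

### 5.1 Most of the strength lies on short edges

Let $H$ be an undirected graph on $Z$. The *length* of an edge of $G^*$ is the distance between its endpoints in $H$. Let $T(L)$ be the total strength of the edges of length greater than $L$.

**Theorem 1** *For every $d\ge1$ and $\alpha$ there are constants $K$ and $C_1$ with the following property. Let the true network be $\alpha$-positive with in-degree at most $d$. Let $H$ contain every pair with $\kappa(u,v)>\eta$, where $\eta\ge0$. Let $b$ be the number of attributes whose family is not a clique of $H$. Then, for all $L\ge1$,*

$$T(L)\le 2L^{-1/K}\,T(1)+2C_1\eta b.$$

The proof is in Appendix A. When $H$ is the Markov network, we can take $\eta=0$. Section 7.1 shows that the polynomial decay in $L$ cannot be replaced by a superpolynomial one.

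One consequence is a counterpart, without faithfulness, of the uniqueness of the skeleton.

**Corollary 1** *Suppose that two networks define the same distribution, and that the first is $\alpha$-positive with in-degree at most $d$. Then all but a $2L^{-1/K}$ share of its total strength lies on edges whose endpoints are within distance $2L$ in the skeleton of the second.*

*Proof* Neighbors in the Markov network share a family in the second network, so they are within distance two in its skeleton. Apply Theorem 1 with $\eta=0$. ∎

### 5.2 Most of the missing strength lies near interesting attributes

To make progress in every round, we need a bound relative to what is still missing. We also need to avoid questions about the parts of the model that are already correct.

Given $H$ and a set $S\subseteq Z$, call a pair an *$L$-candidate* if its members are within distance $L$ of each other and at least one of them is within distance $L$ of $S$.

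**Theorem 2** *For every $d\ge1$, $\alpha$ and $\rho\in(0,1)$ there are an integer $L=L(d,\alpha,\rho)$ and a constant $C_2=C_2(d,\alpha)\ge1$ with the following property. Let the true network be $\alpha$-positive with in-degree at most $d$, and let $G\subseteq G^*$ lack $s$ edges. Suppose that*

- *$H$ contains the moral graph of $G$ and every pair with $\kappa(u,v)>\eta$, and*
- *$S$ contains every attribute with $\mathcal J_G(v)>\eta$.*

*Then the missing edges that are not $L$-candidates have total strength at most $\rho\,W(G)+C_2\eta s$.*

The proof is in Appendix B.

## 6 Discovery from a sample

In this section the true network is $\alpha$-positive with degree at most $d$, and the database consists of $N$ independent records drawn from $P$. The algorithm knows $d$ and $\alpha$.

### 6.1 The algorithm

**Lemma 1** *Let $\eta\in(0,1]$, $\delta\in(0,1)$ and $\tau=\alpha^{d+1}\eta/48$. There is a constant $C_3$ such that, if $N\ge C_3\eta^{-2}\log(m/\delta)$, the following holds with probability at least $1-\delta$, simultaneously for all $G\subseteq G^*$. The tables of $G$ obtained by counting are entrywise within $\tau$ of the $q_v$. Estimates $\hat\kappa$ and $\hat{\mathcal J}_G$, computable in time polynomial in $m$ and $N$, are within $\eta/2$ of $\kappa$ and $\mathcal J_G$.*

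The estimates are described in Appendix C. The algorithm, LocalInter, is shown in Fig. 1.

> **Input:** a database, a graph $G_0$ and a threshold $\eta$. Let $L=L(d,\alpha,1/4)$ be as in Theorem 2.
>
> For $i=0,1,2,\dots$:
>
> 1. Fit the tables of $G_i$ by counting, and let $S_i=\{v:\hat{\mathcal J}_{G_i}(v)>\eta/2\}$.
> 2. Let $H_i$ be the moral graph of $G_i$ together with all pairs that have $\hat\kappa(u,v)>\eta/2$.
> 3. Show the user all $L$-candidates of $(H_i,S_i)$ that have not been shown before. If there are none, stop.
> 4. Add the reported edges to $G_i$ to obtain $G_{i+1}$.

**Fig. 1** The LocalInter algorithm

If the algorithm stops, we let all later $G_i$ equal its final graph.

### 6.2 Guarantees

We can now state the main result.

**Theorem 3** *Let the true network be $\alpha$-positive with degree at most $d$, let $G_0\subseteq G^*$ lack $s$ edges, and let $N\ge C_3\eta^{-2}\log(m/\delta)$. With probability at least $1-\delta$, LocalInter asks $O(s)$ questions in total, and for every $i$*

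$$W(G_{i+1})\le\tfrac14W(G_i)+U+C_2\eta s_i,\tag{2}$$

*where $s_i$ is the number of edges missing from $G_i$. In particular,*

$$W(G_i)\le4^{-i}s+\tfrac43\,(U+C_2\eta s).\tag{3}$$

The following corollaries make the same assumptions on the true network. Each holds with probability at least $1-\delta$, for a suitable choice of $\eta$.

**Corollary 2 (exact recovery)** *Suppose that the user is complete and that each of the $s\ge1$ missing edges has strength at least a known $\beta>0$. With $O(\beta^{-2}\log(m/\delta))$ records, LocalInter reaches $G^*$ within $\lceil\log_2(s/\beta)\rceil$ rounds and asks $O(s)$ questions.*

**Corollary 3 (arbitrary strengths)** *Suppose that the user is complete, that $s\ge1$ is a known upper bound on the number of missing edges, and that $\varepsilon\in(0,1)$. Take $O((s^2+m)\varepsilon^{-2}\log(m/\delta))$ records. After $\lceil\log_4(2s/(\alpha\varepsilon))\rceil$ rounds and $O(s)$ questions, the fitted network is at total variation distance less than $\varepsilon$ from $P$. The same bound holds after any intervention that fixes the same attributes to the same values in both networks.*

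One may always take $s=dm$ in Corollary 3. Its conclusion implies that no attribute set, of any size, remains $\varepsilon$-interesting in the population.

The last corollary involves no user.

**Corollary 4 (an approximate super-structure)** *For every $\varepsilon\in(0,1)$, a list of at most $C(d,\alpha,\varepsilon)\,m$ pairs can be computed in polynomial time from $O(\varepsilon^{-2}\log(m/\delta))$ records, such that the edges of $G^*$ outside the list have total strength at most $\varepsilon m$.*

All four statements are proved in Appendix C.

## 7 Examples and lower bounds

Attributes in this section take the values $\pm1$.

### 7.1 An illustrative example

We write the Ising model on the diamond hierarchical lattice (Berker and Ostlund 1979), at its critical coupling, as a Bayesian network. Choose $\lambda>0$ with $\cosh2\lambda=e^\lambda$. It exists because $\log\cosh2\lambda-\lambda$ is negative for small positive $\lambda$ and positive for large $\lambda$.

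Generation $0$ is a single edge $u\to v$, with joint distribution proportional to $e^{\lambda x_ux_v}$. For each edge $u\to v$ of generation $j<k$, add two new attributes, each with parents $u,v$ and table

$$p(a\mid x_u,x_v)=\frac{e^{\lambda a(x_u+x_v)}}{2\cosh(\lambda(x_u+x_v))}.$$

The four new edges belong to generation $j+1$. In-degrees are at most two, and all table entries and strengths are bounded below by absolute constants.

The two denominators multiply to

$$4(\cosh2\lambda)^{1+x_ux_v}=4e^{\lambda}e^{\lambda x_ux_v},$$

which cancels the factor of the edge $u\to v$. The Markov network therefore consists of generation $k$ alone, and about a quarter of the causal edges are absent from it.

Each generation doubles the distances between existing attributes. The $4^j$ edges of generation $j$ thus have length $2^{k-j}$, and

$$T(L)/T(1)=\Theta(L^{-2})\qquad\text{for }1\le L<2^k.$$

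So the decay in Theorem 1 can be no faster than polynomial. The first edge has constant strength and length $\Theta(\sqrt m)$.

### 7.2 One round is not enough

**Theorem 4** *There are absolute constants $\alpha,\beta>0$ such that, for infinitely many $m$, there are a distribution $P$ on $m$ binary attributes and a set $\Pi$ of $\Omega(m^2/\log^2m)$ pairs with the following property. For each pair in $\Pi$, two networks define $P$, and their graphs differ only in the direction of an edge on that pair. Both are $\alpha$-positive, have degree at most $20$, and have all strengths at least $\beta$.*

*Consequently, a procedure that starts from the empty graph and asks at most $|\Pi|/4$ questions in one round fails on some such network with probability at least $3/8$, even if it knows $P$ and the user is complete.*

*Proof* We broadcast a bit down a tree and read it back in many ways by noisy majority votes, using the restoring idea of von Neumann (1956). A *flip* is an independent sign that equals $-1$ with probability $0.01$.

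*A stationary error law.* Given a distribution $\nu$ on $\{\pm1\}^2$, draw three independent pairs $(e_i,e_i')$ from it, and draw flips $\xi_1,\xi_2,\xi_3,\zeta,\zeta'$. Let $\Phi(\nu)$ be the law of

$$\big(\zeta\,\mathrm{maj}_i(\xi_ie_i),\ \zeta'\,\mathrm{maj}_i(\xi_ie_i')\big).$$

Suppose each coordinate is $-1$ with probability at most $0.02$ under $\nu$. The same then holds under $\Phi(\nu)$, since $0.01+3(0.03)^2<0.02$. Such laws form a compact convex set and $\Phi$ is continuous, so Brouwer's theorem gives a fixed point $\nu$ among them. It has full support because of $\zeta$ and $\zeta'$.

*The distribution.* Take a complete ternary tree of height $k$, with an attribute $x_t$ at each node $t$. The root attribute is uniform, and each child's attribute is its parent's times a flip.

A node $t$ of height $j$ also has attributes $y_{t,\sigma}$ and $z_{t,\sigma}$ for every word $\sigma\in\{1,2,3\}^j$. At a leaf, these two attributes are $x_te$ and $x_te'$, with $(e,e')$ drawn independently from $\nu$. At an internal node, $y_{t,\sigma i}$ is a flip times the majority of $y_{c,\sigma}$ over the three children $c$ of $t$. The $z$ attributes are defined in the same way. This is a Bayesian network on $m=\Theta(k3^k)$ attributes, and $P$ is its distribution.

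Let $\Pi$ consist of the $9^k$ pairs $\{y_{\mathrm{root},\sigma},z_{\mathrm{root},\sigma'}\}$.

*Other networks for $P$.* Fix $\sigma$ and $\sigma'$. For a node $t$ of height $j$, let $Q_t$ be the triple consisting of $x_t$ and the $y$ and $z$ attributes indexed by the length-$j$ prefixes of $\sigma$ and $\sigma'$, respectively. The union $A$ of these triples is closed under taking parents.

Every table of an attribute in $A$ involves only the triples of one node and its children. Hence $Q_t$ separates the triples strictly below $t$ from the rest of $A$, and

$$P_A=P(Q_{\mathrm{root}})\prod_{t\text{ internal}}P(Q_{c_1},Q_{c_2},Q_{c_3}\mid Q_t),$$

where $c_1,c_2,c_3$ are the children of $t$.

By induction on height, the two errors in $Q_t$ relative to $x_t$ depend only on noise within the subtree of $t$ and have law $\nu$. The joint law of $Q_t,Q_{c_1},Q_{c_2},Q_{c_3}$ is therefore one fixed distribution of full support, independent of $t$, $k$, $\sigma$ and $\sigma'$.

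Expand each factor of $P_A$ by the chain rule in a fixed order. Keep the original tables outside $A$, and delete edges of strength zero. The result is a network for $P$ with in-degree at most $3+8$ and out-degree at most $8+9+2$. Its tables are positive and come from a finite collection that does not depend on $k$. This gives the constants $\alpha$ and $\beta$.

At the root, use either the order $y,z,x$ or the order $z,y,x$. The attributes $y$ and $z$ are uniform and agree with probability at least $0.96$, so the edge between them is not deleted. The two graphs differ only in its direction.

*The lower bound.* Choose the pair in $\Pi$ and the direction uniformly at random. The questions are independent of this choice, so they omit the pair with probability at least $3/4$. In that event the answers are the same for both directions, and the procedure errs with probability at least $1/2$. ∎

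Theorem 4 also shows that Corollary 4 cannot be made exact. A list that is guaranteed to contain every edge may need $\Omega(m^2/\log^2m)$ pairs.

### 7.3 The number of questions and the role of positivity

Exact recovery requires $\Omega(s)$ questions in the worst case. Take $s$ disjoint pairs of symmetrically correlated attributes. Each pair can be oriented either way without changing $P$.

Positivity cannot be dropped. Let $u_1\to\dots\to u_k$ be a known chain of exact copies of a fair sign. Let $v_{\pi(j)}$ be an exact copy of $u_j$, for an unknown permutation $\pi$. The data carry no information about $\pi$.

Use the standard adversary for finding a hidden matching: deny a pair whenever some perfect matching avoids it and all previously denied pairs. Every perfect matching that avoids the denied pairs is then consistent with all answers. If $\pi$ is the only one left, then for each $i\ne j$ one of $\{u_i,v_{\pi(j)}\}$ and $\{u_j,v_{\pi(i)}\}$ has been denied. A deterministic procedure therefore needs $\binom k2$ questions, in any number of rounds.

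## 8 Conclusions

For fully observed networks with bounded degree and table entries bounded away from zero, interactive discovery can be made to converge geometrically, with a number of questions proportional to the number of missing edges. Faithfulness is unnecessary because cancellation can move only a small share of the causal strength far from the visible dependencies.

The results are asymptotic. The constant that our proof gives for the number of questions is triply exponential in $d$, so we make no claim that LocalInter is practical with the radius stated. We have not determined the smallest number of rounds that allows linearly many questions; we show only that it is more than one and at most logarithmic. It also remains open whether Theorem 3 extends to unbounded out-degree, as Theorems 1 and 2 do, and whether hidden variables can be allowed.

## Appendix A: Proof of Theorem 1

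We construct a linear functional $\Lambda$ that ignores interactions among nearby attributes, so that $\Lambda(\log P)$ is almost zero. On the other hand, $\log P=\sum_v\log p_v$, and a table with long edges contributes a positive amount to $\Lambda$ unless its family has a distance in a particular range. Each family can be exceptional in this way at only a few scales.

The functional is built from locally defined distributions that need not come from one joint distribution, an idea familiar from the relaxations of Sherali and Adams (1990).

### A.1 Amplifying a table

Divergences are quadratic in the strength of a weak edge. The following lemma gives a bound that is linear in it. Put

$$c_0=\frac{(\alpha/2)^{d+1}}{4d^2}.$$

**Lemma 2** *Let $J\subseteq\mathrm{par}(v)$, and suppose that the edges into $v$ from outside $J$ have total strength $t>0$. For each $x_J$, let $\psi(\cdot\mid x_J)$ be a convex combination of the rows of $p_v$ whose parent configurations agree with $x_J$. Then*

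$$r=p_v+\frac{\alpha}{2t}(p_v-\psi)$$

*is a probability table with entries at least $\alpha/2$. If $R$ is the distribution of any $(\alpha/2)$-positive network on $G^*$ with table $r$ at $v$, then*

$$\mathbb E_R\log(p_v/\psi)\ge c_0t.$$

*Proof* The rows of $r$ sum to one, and $|p_v-\psi|\le t$ entrywise. This gives the first claim.

For a fixed parent configuration,

$$\sum_a r\log\frac{p_v}{\psi}=\sum_a p_v\log\frac{p_v}{\psi}+\frac{\alpha}{2t}\sum_a(p_v-\psi)\log\frac{p_v}{\psi}\ \ge\ \frac{\alpha}{2t}\sum_a(p_v-\psi)^2.$$

Here we used that relative entropy is nonnegative, and that $(p-q)\log(p/q)\ge(p-q)^2$ for $p,q\in(0,1]$.

Some parent outside $J$ has strength at least $t/d$. The two configurations that witness this agree on $J$, so they have the same row of $\psi$. For one of them, some entry satisfies $|p_v-\psi|\ge t/(2d)$. By (1), that configuration has probability at least $(\alpha/2)^d$ under $R$. The expectation is therefore at least

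$$\frac{\alpha}{2t}\Big(\frac\alpha2\Big)^d\frac{t^2}{4d^2}=c_0t.\qquad∎$$

### A.2 An inequality at one scale

Let $t_v(\ell)$ be the total strength of the edges into $v$ of length greater than $\ell$. Call $v$ *broken at scale $\ell$* if two members of $F_v$ are at a distance in $(\ell,2\ell]$. Put

$$C_1=1+\frac{2\cdot3^{d+1}}{\alpha c_0}.$$

**Lemma 3** *For every $\ell\ge2$,*

$$T(\ell)\le C_1\Big(\eta b+\sum_{v\text{ broken at }\ell}t_v(\ell/2)\Big).$$

*Proof* Call two attributes *near* if their distance is at most $\ell$. If $v$ is not broken, the triangle inequality shows that nearness is an equivalence relation on $F_v$.

*Step 1: an auxiliary network.* We define a network on $G^*$, with distribution $R$, in topological order. When $v$ is reached, the joint law of its parents under $R$ is already defined and has full support. Let $J_v$ be the set of parents near $v$, and put

$$\psi_v(a\mid x_{J_v})=\mathbb E_R\big[\,p_v(a\mid X_{\mathrm{par}(v)})\ \big|\ X_{J_v}=x_{J_v}\big].$$

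If $t_v(\ell)>0$, give $v$ the table of Lemma 2 with $J=J_v$ and $\psi=\psi_v$. Otherwise keep $p_v$, which then equals $\psi_v$.

The resulting network is $(\alpha/2)$-positive. Since $p_v-\psi_v$ has conditional mean zero given $X_{J_v}$, we have

$$R(x_v\mid x_{J_v})=\psi_v(x_v\mid x_{J_v}).\tag{4}$$

*Step 2: the functional.* We use the Möbius expansion (see Lauritzen 1996). For $I\subseteq Z$, let $\varphi^I(x_I)$ be the value of $(\prod_{u\in I}\partial_u)\varphi$ at the record that equals $x_I$ on $I$ and $0$ elsewhere. Then $\varphi=\sum_I\varphi^I$. If $\varphi$ depends only on $F$, then $\varphi^I=0$ unless $I\subseteq F$. Since each $\partial_u$ at most doubles the norm,

$$\|\varphi^I\|\le2^{|I|}\|\varphi\|,\qquad\|\varphi^I\|\le2^{|I|-2}\|\partial_u\partial_{u'}\varphi\|\quad\text{for distinct }u,u'\in I.\tag{5}$$

Split $I$ into the connected components of the nearness relation restricted to $I$. Let $R_I^\circ$ be the product of the marginals of $R$ on these components. Define the linear functional

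$$\Lambda(\varphi)=\sum_{I\subseteq Z}\big(\mathbb E_R\,\varphi^I-\mathbb E_{R_I^\circ}\,\varphi^I\big).$$

It has three properties.

(a) If $\varphi$ depends only on a set $F$ on which nearness is an equivalence relation, then $\Lambda(\varphi)=\mathbb E_R\varphi-\mathbb E_{R_F^\circ}\varphi$. Indeed, the components of any $I\subseteq F$ are its intersections with the classes of $F$, so $R_I^\circ$ is a marginal of $R_F^\circ$.

(b) If $\varphi$ depends only on pairwise near attributes, then $\Lambda(\varphi)=0$. This is (a) with one class.

(c) If $\varphi$ depends on at most $d+1$ attributes, then $|\Lambda(\varphi)|\le2\cdot3^{d+1}\|\varphi\|$. This follows from (5) and $\sum_{I\subseteq F}2^{|I|}=3^{|F|}$.

*Step 3: the whole distribution.* A set $I$ contributes to $\Lambda(\log P)$ only if it lies in some family and contains two attributes that are not near. These two are not adjacent in $H$. Hence their coupling is at most $\eta$, and the family is one of the $b$ that are not cliques. By (5), $I$ contributes at most $2^{|I|-1}\eta$. Therefore

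$$\sum_v\Lambda(\log p_v)=\Lambda(\log P)\le3^{d+1}\eta b.\tag{6}$$

*Step 4: attributes that are not broken.* The class of $v$ in $F_v$ is $\{v\}\cup J_v$. By (b), $\Lambda(\log\psi_v)=0$, so (a) gives

$$\Lambda(\log p_v)=\mathbb E_R\log\frac{p_v}{\psi_v}-\mathbb E_{R_{F_v}^\circ}\log\frac{p_v}{\psi_v}.$$

Under $R_{F_v}^\circ$ the classes are independent. By (4), the conditional law of $v$ given *all* its parents is then $\psi_v$. The second expectation is thus an average of sums $\sum_a\psi_v\log(p_v/\psi_v)$, each of which is nonpositive. Lemma 2 bounds the first expectation, and we obtain

$$\Lambda(\log p_v)\ge c_0\,t_v(\ell).\tag{7}$$

If $t_v(\ell)=0$, both sides are zero.

*Step 5: broken attributes.* Let $\tilde p_v$ be $p_v$ with every parent at distance more than $\ell/2$ from $v$ set to $0$. It depends only on pairwise near attributes, and $\|\log p_v-\log\tilde p_v\|\le t_v(\ell/2)/\alpha$. By (b) and (c),

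$$\Lambda(\log p_v)\ge-\frac{2\cdot3^{d+1}}{\alpha}\,t_v(\ell/2).\tag{8}$$

Substituting (7) and (8) into (6) gives

$$\sum_{v\text{ not broken}}t_v(\ell)\le(C_1-1)\Big(\eta b+\sum_{v\text{ broken}}t_v(\ell/2)\Big).$$

Adding $t_v(\ell)\le t_v(\ell/2)$ for each broken $v$ proves the lemma. ∎

### A.3 Combining the scales

Let $K=\lceil2C_1\binom{d+1}2\rceil$ and $L\ge1$. Apply Lemma 3 at the scales $\ell=2L,4L,\dots,2^KL$. The intervals $(\ell,2\ell]$ are disjoint, and a family contains at most $\binom{d+1}2$ pairs. Each attribute is therefore broken at no more than $\binom{d+1}2$ of these scales.

At each of them, $t_v(\ell/2)\le t_v(L)$ and $T(\ell)\ge T(2^KL)$. Summing the $K$ inequalities gives

$$K\,T(2^KL)\le KC_1\eta b+C_1\binom{d+1}2T(L),$$

and hence

$$T(2^KL)\le\tfrac12T(L)+C_1\eta b.$$

By induction, $T(2^{Kj})\le2^{-j}T(1)+2C_1\eta b$ for all integers $j\ge0$. For general $L$, take $j=\lfloor(\log_2L)/K\rfloor$. Then $T(L)\le T(2^{Kj})$ and $2^{-j}\le2L^{-1/K}$. This proves Theorem 1. ∎

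## Appendix B: Proof of Theorem 2

Write $W=W(G)$, and let $\mu_v$ be the total strength of the missing edges into $v$. Put

$$h_v=\log(p_v/q_v),\qquad h=\sum_vh_v=\log(P/P^G).$$

Each row of $q_v$ is an average of the rows of $p_v$ that agree with it on the known parents. Hence $|p_v-q_v|\le\mu_v$ and $\|h_v\|\le\mu_v/\alpha$.

**Lemma 4** *Let $Y$ be a set of attributes with $\mu_v>0$. There are records $x,x'$ that agree outside $Y$ and satisfy*

$$\sum_{v\in Y}\big(h_v(x)-h_v(x')\big)\ge c_0\sum_{v\in Y}\mu_v.$$

*Proof* Give each $v\in Y$ the table of Lemma 2 with $J=\mathrm{par}_G(v)$ and $\psi=q_v$, and keep the other tables. In this network $\mathbb Eh_v\ge c_0\mu_v$ for all $v\in Y$. So some record $x$ has $\sum_Yh_v(x)\ge c_0\sum_Y\mu_v$.

Starting from $x$, visit $Y$ in topological order. Give each $v$ a value at which $p_v\le q_v$, given the current values of its parents. Such a value exists because both rows sum to one. The resulting record $x'$ has $h_v(x')\le0$ for all $v\in Y$. ∎

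Set $\theta=\rho/(1+3/(\alpha c_0))$. Choose an integer $L_0\ge1$ with $2L_0^{-1/K}\le\theta$, and put $M=\lceil1/\theta\rceil$ and $L=ML_0$.

Since $H$ contains the moral graph of $G$, every edge of length greater than one is missing, and at most $s$ families fail to be cliques. Theorem 1 gives

$$T(L_0)\le\theta W+2C_1\eta s.\tag{9}$$

We now use a layering argument. The sets

$$Z_j=\{v:(j-1)L_0\le\mathrm{dist}(v,S)<jL_0\},\qquad j=1,\dots,M,$$

are disjoint, so one of them has $\sum_{v\in Z_j}\mu_v\le\theta W$. For this $j$, let

$$Y=\{v:\mu_v>0,\ \mathrm{dist}(v,S)\ge jL_0\},$$

and take $x,x'$ from Lemma 4.

The set $Y$ is disjoint from $S$, so changing one of its attributes changes $h$ by at most $2\eta$. As $|Y|\le s$, we get $h(x)-h(x')\le2\eta s$.

For $v\notin Y$, we bound $|h_v(x)-h_v(x')|$ in three cases.

- If $\mu_v=0$, then $h_v=0$.
- If $v\in Z_j$, the difference is at most $2\mu_v/\alpha$.
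- Otherwise $\mathrm{dist}(v,S)<(j-1)L_0$. Every edge from $Y$ to $v$ then has length greater than $L_0$ and is missing. So $q_v$ takes the same value at $x$ and $x'$, and the difference is at most $t_v(L_0)/\alpha$.

Combining these bounds with Lemma 4,

$$c_0\sum_{v\in Y}\mu_v\le2\eta s+\frac{2\theta W+T(L_0)}{\alpha}.\tag{10}$$

A missing edge of positive strength that is not an $L$-candidate either has length greater than $L_0$ or points into $Y$. By (9) and (10), such edges have total strength at most

$$T(L_0)+\sum_{v\in Y}\mu_v\le\Big(1+\frac3{\alpha c_0}\Big)\theta W+C_2\eta s=\rho W+C_2\eta s,$$

where $C_2=2C_1+(2+2C_1/\alpha)/c_0$. ∎

## Appendix C: Proofs for Section 6

Let $\Delta=d^2+d$, which bounds the degree of the moral graph of $G^*$. Let $\gamma=\alpha^{d+1}$, so that $\tau=\gamma\eta/48$. We write $P^D$ for frequencies in the database.

### C.1 Proof of Lemma 1

There are at most $(1+m/\alpha)^{2\Delta+1}$ itemsets on at most $2\Delta+1$ attributes. By Hoeffding's inequality and a union bound, for a large enough $C_3$, all their frequencies are within $\tau\alpha^{2\Delta}/4$ of their probabilities, with probability at least $1-\delta$. We work on this event. By (1),

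$$|P^D(x_v\mid x_I)-P(x_v\mid x_I)|\le\tau\qquad\text{whenever }|I|\le2\Delta,\ v\notin I.\tag{11}$$

This proves the claim about the tables.

The conditional probability $P(x_v\mid x_{Z\setminus v})$ depends only on $x_v$ and on the set $B^*$ of moral neighbors of $v$. It is a product of at most $d+1$ table entries divided by a normalizing sum that is at most one. It is therefore at least $\gamma$.

For each $v$, search for a set $B\subseteq Z\setminus\{v\}$ with $|B|\le\Delta$ such that

$$|P^D(x_v\mid x_{B\cup B'})-P^D(x_v\mid x_B)|\le2\tau$$

for all values and all $B'\subseteq Z\setminus\{v\}$ with $|B'|\le\Delta$. By (11), $B^*$ passes this test. For any $B$ that passes, taking $B'=B^*$ gives

$$|P^D(x_v\mid x_B)-P(x_v\mid x_{Z\setminus v})|\le3\tau\le\gamma/2.$$

The logarithms of these two probabilities differ by at most $6\tau/\gamma$. Hence $g_v=\partial_v\log P^D(x_v\mid x_B)$ is within $12\tau/\gamma$ of $\partial_v\log P$.

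Fix an order for each pair and put $\hat\kappa(u,v)=\|\partial_ug_v\|$. Its error is at most $24\tau/\gamma=\eta/2$.

Let $\hat P^G$ be the network with counted tables, and put $\hat{\mathcal J}_G(v)=\|g_v-\partial_v\log\hat P^G\|$. At most $d+1$ tables involve $v$, and each has logarithmic error at most $2\tau/\alpha$. Since $(d+1)/\alpha\le1/\gamma$, the error of $\hat{\mathcal J}_G(v)$ is at most

$$\frac{12\tau}\gamma+\frac{4(d+1)\tau}\alpha\le\frac{16\tau}\gamma<\frac\eta2.$$

The search examines $O(m^{2\Delta+1})$ combinations of sets, and every norm is taken over a bounded number of attributes. The running time is therefore polynomial. ∎

### C.2 Proof of Theorem 3

On the event of Lemma 1, the graph $H_i$ and the set $S_i$ satisfy the hypotheses of Theorem 2 with $\rho=1/4$. Once round $i$ is over, every $L$-candidate of $(H_i,S_i)$ has been shown. This is also true if the algorithm has stopped. An edge that is still missing is therefore either not a candidate or not recognized by the user. This proves (2). Inequality (3) follows because $W(G_0)\le s$ and $s_i\le s$.

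An estimate can exceed $\eta/2$ only if the true quantity is positive. Hence $H_i$ is a subgraph of the moral graph of $G^*$. Likewise, each member of $S_i$ lies in the family of one of the at most $s$ attributes that lack a parent in $G_0$.

In the moral graph of $G^*$, every pair ever shown thus has one member within distance $L+1$ of such an attribute, and its other member within distance $L$ of the first. There are at most $(\Delta+1)^{2L+1}s$ such pairs, and none is shown twice. ∎

### C.3 Proofs of the corollaries

*Corollary 2.* Take $\eta=\beta/(4C_2)$. Since $U=0$ and $s_i\le W(G_i)/\beta$, inequality (2) gives $W(G_{i+1})\le W(G_i)/2$. Strengths in a positive network are less than one, so $W(G_i)<2^{-i}s$. For $i\ge\log_2(s/\beta)$ this gives $W(G_i)<\beta$, and no edge is missing. ∎

*Corollary 3.* Take $\eta=\alpha\varepsilon/(4(C_2s+\sqrt m))$. The counted tables $\hat q_v$ of $G_i$ satisfy $|p_v-\hat q_v|\le\mu_v+\tau$ and $\hat q_v\ge\alpha/2$. Relative entropy is at most the chi-squared divergence, so for every parent configuration

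$$\mathrm{KL}(p_v\,\|\,\hat q_v)\le2\alpha^{-2}(\mu_v+\tau)^2.$$

Both networks factorize over $G^*$. By the chain rule, their relative entropy is at most

$$2\alpha^{-2}\sum_v(\mu_v+\tau)^2\le2\alpha^{-2}\big(W(G_i)+\tau\sqrt m\big)^2.$$

An intervention replaces some tables by the same point masses in both networks, so this bound holds for it as well.

By Pinsker's inequality, the total variation distance is at most $(W(G_i)+\tau\sqrt m)/\alpha$. For $i\ge\log_4(2s/(\alpha\varepsilon))$, inequality (3) bounds this by $\varepsilon/2+\varepsilon/3<\varepsilon$. ∎

*Corollary 4.* Take $\eta=\varepsilon/(4C_1)$, and let $H$ consist of the pairs with $\hat\kappa>\eta/2$. It has degree at most $\Delta$. Choose an integer $L$ with $2dL^{-1/K}\le\varepsilon/2$, and list the pairs within distance $L$ in $H$. There are at most $(\Delta+1)^Lm$ of them. Since $T(1)\le dm$ and $b\le m$, Theorem 1 gives $T(L)\le\varepsilon m$. ∎
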